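# Approximation by Zonal Function Networks Using Scattered Centers with Large Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider approximation on the sphere $S^q$ by zonal function (ZF) networks $x\mapsto\sum_{\xi\in C}c_\xi\varphi(x\cdot\xi)$ whose centers are given in advance. The estimates of Mhaskar, Narcowich and Ward are governed by the largest gap in $C$. We extend them to sets that are dense only on average, and show that the new condition is sharp. Suppose that the Legendre coefficients of $\varphi$ do not vanish and decay regularly, with local power $s(\ell)\ge s_0>\max\{r,q(1-1/p)\}$ at degree $\ell$. Then $1/n$-separated centers give the optimal order $n^{-r}$ on the Sobolev ball of smoothness $r$ in $L^p$ if and only if their density is at least $cn^q$ in every cap of radius $\min\{\pi,Ks(n)/n\}$, for some constants $c$ and $K$. For independent random centers with a density bounded below, we find the exact order of approximation when $s$ grows at most like a power less than one. The customary logarithmic loss is then absent precisely when $s(\ell)\ge c(\log\ell)^{1/q}$. The upper bounds are attained by linear operators.

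## 1 Introduction

Stations that record geophysical quantities are seldom spread evenly over the earth. Points drawn at random also leave gaps that are wider than their average spacing. When such points serve as the centers of a network, one would like to know which gaps damage the approximation and which are harmless.

Mhaskar, Narcowich and Ward [15, Theorems 4.1 and 4.2] compared ZF networks with spherical polynomials for every continuous $\varphi$ with nonzero Legendre coefficients. To imitate polynomials of degree $n$, they require the mesh norm $\delta_C$, which is the radius of the largest gap, to be $O(1/n)$. Optimal Sobolev rates under conditions of this kind were later obtained for algebraically decaying coefficients [12, 14] and for rapidly decaying ones [13]. Li, Mao and Xu [10] treat analytic activations with quasi-uniform centers.

For $m$ random centers the mesh norm is of order $(\log m/m)^{1/q}$ [17]. Accordingly, the rate given in [10, Corollary 2] is $(m/\log m)^{-r/q}$ instead of the optimal $m^{-r/q}$. The same loss appears in [11] and [4] for related networks. In the different problem of recovering Sobolev functions from samples, Krieg and Sonnleitner [8] have determined when this loss is real.

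In this paper we replace the mesh norm condition by a weaker one. We ask only that the $1/n$-neighborhood of $C$ fill a fixed fraction of every cap of some radius $R$, which may be much larger than $1/n$. Theorem 4.1 extends the direct estimates of [15] to such sets, under the same assumptions on $\varphi$.

We then determine how large $R$ may be. Suppose that the eigenvalues $b_\ell$ of $\varphi$ behave like $\exp(-\int_1^\ell s(t)\,dt/t)$ in the sense of (4.5) and (4.6) below. Theorem 4.4 shows that, for $1/n$-separated centers, our condition with
$$R=\min\{\pi,\;Ks(n)/n\}$$
is necessary and sufficient for the order $n^{-r}$. For algebraic decay this is the mesh norm condition. For $b_\ell=\exp(-\ell^a)$, $0<a<1$, gaps of radius $O(n^{a-1})$ are allowed, and no larger ones. For exponential decay only the number of centers matters. For sets that are not separated, the same condition characterizes those that retain the order $n^{-r}$ under all perturbations of size $1/n$. We do not characterize individual unseparated sets.

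Theorem 4.5 gives the exact order for random centers under the growth restriction (4.9). For example, if $b_\ell=\exp(-(\log\ell)^\lambda)$ with $\lambda>1$, then with high probability the worst error on the Sobolev ball is of order
$$m^{-r/q}(\log m)^{r\max\{0,\,1+1/q-\lambda\}}$$
in every $L^p$. Thus infinite differentiability of $\varphi$ does not remove the logarithm, although much less than analyticity does.

Our condition is modeled on the thick sets of the Logvinenko–Sereda theorem; see [7], and [6] for functions with decaying Fourier transforms. The upper bounds combine Yomdin's discrete Remez inequality [20] with the standard propagation of smallness for analytic functions (cf. [18]). The networks arise from a local reproduction formula, as in [3]. The lower bounds use a dimension count in the spirit of Landau [9] and cutoff functions of Ingham's type [5].

Section 2 collects facts about polynomials. In Section 3 we prove a sampling inequality for sets with gaps and derive discrete operators from it. Section 4 contains the theorems on ZF networks, and Section 5 gives examples.

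## 2 Polynomials on the sphere

### 2.1 Spherical harmonics

Fix an integer $q\ge1$. Let $\mu$ be the rotation invariant probability measure on $S^q\subset\mathbb R^{q+1}$, let $d$ be the geodesic distance, and let $B(x,R)$ be the closed cap with center $x$ and radius $R$. All functions on $S^q$ are real valued. The norms $\|\cdot\|_p$ and the pairing $\langle\cdot,\cdot\rangle$ refer to $\mu$, and $1/p+1/p'=1$.

The letters $c,c_1,\dots$ denote positive constants that depend only on $q$ and on parameters declared to be fixed. We write $X\sim Y$ for $cX\le Y\le c_1X$. A number is *dyadic* if it is one of $1,2,4,\dots$. A set is *$\eta$-separated* if its points have mutual distances at least $\eta$.

Let $H_\ell$ be the space of spherical harmonics of degree $\ell$, and put $\Pi_t=\bigoplus_{\ell\le t}H_\ell$ for real $t\ge0$. The orthogonal projection onto $H_\ell$ has a kernel $Z_\ell(x\cdot y)$, where
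$$|Z_\ell|\le Z_\ell(1)=\dim H_\ell\sim(\ell+1)^{q-1}.$$

Let $\varphi\in C[-1,1]$. By the Funk–Hecke formula, the operator
$$\Phi g(x)=\int\varphi(x\cdot y)g(y)\,d\mu(y)$$
acts on $H_\ell$ as multiplication by a number $b_\ell$, which is $\hat\varphi(\ell)/d^q_\ell$ in the notation of [15]. As in that paper, we assume that $b_\ell\ne0$ for all $\ell$. Then $\Phi^{-1}$ is defined on polynomials.

### 2.2 Inequalities

The Nikolskii inequalities [15, Proposition 2.1] state that
$$\|P\|_{p_2}\le ct^{q(1/p_1-1/p_2)}\|P\|_{p_1},\qquad P\in\Pi_t,\quad t\ge1,\quad 1\le p_1\le p_2\le\infty.\tag{2.1}$$

For a polynomial $P$, let $\|P\|_{(h)}$ be the supremum of $|P(x\cos z+v\sin z)|$ over orthonormal pairs $x,v$ and complex $z$ with $|\operatorname{Im}z|\le h$. Bernstein's growth estimate for trigonometric polynomials gives
$$\|P\|_{(h)}\le e^{th}\|P\|_\infty,\qquad P\in\Pi_t.\tag{2.2}$$

We also use the localization estimate of [16] and [2, §2.6]. There is an integer $J=J(q)$ such that, if $F\in C^J[0,\infty)$ is constant on $[0,1/2]$ and zero on $[2,\infty)$, then
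$$\Big|\sum_\ell F(\ell/t)Z_\ell(\cos\theta)\Big|\le c\|F\|_{C^J}\,t^q(1+t\theta)^{-q-1},\qquad t\ge\tfrac12,\quad 0\le\theta\le\pi.\tag{2.3}$$
In particular, the operator with multipliers $F(\ell/t)$ has norm at most $c\|F\|_{C^J}$ on each $L^p$.

If $Y$ is $\eta$-separated, counting points in dyadic annuli shows that, for $x\in S^q$ and $y'\in Y$,
$$\sum_{y\in Y}(1+td(x,y))^{-q-1}\le c\big(1+(t\eta)^{-q}\big),\qquad\sum_{y\in Y\setminus\{y'\}}(1+td(y',y))^{-q-1}\le c(t\eta)^{-q-1}.\tag{2.4}$$

The next lemma is a form of Yomdin's inequality [20]. We derive it in the form that we need.

**Lemma 2.1** *Let $0<\gamma\le1$ and $0<\eta\le\sigma$. Let $X$ be an $\eta$-separated subset of $\{v\in\mathbb R^q:|v|\le\sigma\}$ with at least $\gamma(\sigma/\eta)^q$ points. If $Q$ is a polynomial on $\mathbb R^q$ of degree at most $k$, and $k\le c_1\gamma\sigma/\eta$, then*
$$\max_{|v|\le\sigma}|Q(v)|\le(c_2/\gamma)^k\max_X|Q|.$$
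*Here $c_1$ and $c_2$ depend only on $q$.*

**Proof.** We may assume $k\ge1$. Let $\tau>\max_X|Q|$, let $\Omega=\{|v|\le2\sigma\}$, and let $\Sigma$ be the zero set of $Q^2-\tau^2$ in $\Omega$. By Wongkew's theorem [19], the $\eta$-neighborhood of $\Sigma$ has volume at most $ck\eta\sigma^{q-1}$ when $k\eta\le\sigma$.

The open balls of radius $\eta/2$ about the points of $X$ are disjoint, lie in $\Omega$, and have total volume at least $c\gamma\sigma^q$. If $c_1$ is small, at least half of them therefore miss $\Sigma$. On the union $E$ of these balls we have $|Q|<\tau$. The Brudnyi–Ganzburg inequality [1],
$$\max_\Omega|Q|\le(4q|\Omega|/|E|)^k\sup_E|Q|,$$
now gives the result on letting $\tau$ decrease to $\max_X|Q|$. □

## 3 Polynomial approximation on the sphere

### 3.1 Degree of approximation and delayed means

Put $E_{t,p}(f)=\min_{P\in\Pi_t}\|f-P\|_p$. For the univariate function $\varphi$, let $E_{t,p}(\varphi)$ be the minimum of $\|(\varphi-Q)(x\cdot\circ)\|_p$ over univariate polynomials $Q$ of degree at most $t$. This does not depend on $x$.

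Fix a smooth nonincreasing function $\psi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $V_t$ be the operator with multipliers $\psi(\ell/t)$. It maps into $\Pi_{2t}$, reproduces $\Pi_t$, and is uniformly bounded on $L^p$. Hence $\|f-V_tf\|_p\le cE_{t,p}(f)$.

Put $U_1=V_1$ and $U_t=V_t-V_{t/2}$ for dyadic $t\ge2$. In the latter case $U_t$ annihilates $\Pi_{t/2}$. Sums involving these operators always run over dyadic indices.

For $t\ge1$, let $\kappa_t$ be the kernel of $V_{t/2}$ divided by its value at $1$. It is a univariate polynomial of degree at most $t$, and
$$|\kappa_t|\le\kappa_t(1)=1,\qquad|\kappa_t(\cos\theta)|\le c(1+t\theta)^{-q-1},\qquad\|\kappa_t(x\cdot\circ)\|_p\le ct^{-q/p}.\tag{3.1}$$

For $r>0$, the Sobolev ball is $\mathcal B=\{f:\|(1-\Delta)^{r/2}f\|_p\le1\}$, where $\Delta$ is the Laplace–Beltrami operator. Applying (2.3) to dyadic blocks gives the familiar Jackson and Bernstein inequalities: for $f\in\mathcal B$, $t\ge1$ and $P\in\Pi_t$,
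$$\|f\|_p\le c,\qquad E_{t,p}(f)\le ct^{-r},\qquad\|(1-\Delta)^{r/2}P\|_p\le ct^r\|P\|_p.\tag{3.2}$$

### 3.2 Discrete operators on sets with gaps

Let $C\subset S^q$ be finite, and let $C^\eta$ be the set of points within distance $\eta$ of $C$. For $0<R\le\pi$ and $0<\gamma\le1$, we call $C$ *$(\eta,R,\gamma)$-thick* if
$$\mu(C^\eta\cap B(x,R))\ge\gamma\,\mu(B(x,R))\qquad\text{for all }x\in S^q.\tag{3.3}$$
The case $\gamma=1$ is the mesh norm condition $\delta_C\le\eta$.

Thickness persists when $\eta$ is increased. It also persists, with $c\gamma$ in place of $\gamma$, when $R$ is increased to $R'\le\pi$. Indeed, a cap of radius $R'$ contains at least $c(R'/R)^q$ disjoint caps of radius $R$.

In the following sampling inequality it is important that $K$ may be arbitrarily large.

**Theorem 3.1** *Fix $0<\gamma\le1$ and $K\ge1$. There are $\alpha>0$ and $\Lambda\ge1$, depending only on $q,\gamma,K$, with the following property. If $C$ is $(\eta,R,\gamma)$-thick and $1\le M\le\alpha/\eta$, then every $u\in C(S^q)$ satisfies*
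$$\|u\|_\infty\le ce^{\Lambda MR/K}\max_C|u|+c\sup_{M\le t\le\Lambda M}e^{tR/K}E_{t,\infty}(u).\tag{3.4}$$

**Proof.** Replacing $R$ by $\max\{R,1/M\}$ changes the exponentials in (3.4) by at most the factor $e^\Lambda$. We may therefore assume $MR\ge1$, so that $\eta\le\alpha R$. Put $h=R/(2K)$ and $\sigma=\lambda h$, where $\lambda=\lambda(q,\gamma)\le1/4$ is chosen below. We take $\alpha$ so small that $\eta\le\sigma$.

We first prove an inequality for a polynomial $P$ of any degree. Write $H=\|P\|_{(h)}$, and let $|P(x_0)|=\|P\|_\infty$. By Fubini's theorem,
$$\int_{B(x_0,2R)}\frac{\mu(C^\eta\cap B(y,\sigma))}{\mu(B(y,\sigma))}\,d\mu(y)\ge\mu(C^\eta\cap B(x_0,R)).$$
Hence there is $y\in B(x_0,2R)$ with $\mu(C^\eta\cap B(y,\sigma))\ge c\gamma\sigma^q$. A maximal $\eta$-separated subset of $C\cap B(y,2\sigma)$ then has at least $c\gamma(\sigma/\eta)^q$ points. These two constants $c$ depend only on $q$.

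The exponential map $\exp_yv=y\cos|v|+v\sin|v|/|v|$ does not increase distances. So the preimages of these points in $\{|v|\le2\sigma\}$ are also $\eta$-separated.

Let $Q$ be the Taylor polynomial of degree $k\ge1$ of $P\circ\exp_y$ at the origin. Cauchy's estimates on lines through the origin give
$$|P(\exp_yv)-Q(v)|\le H\sum_{j>k}(2\lambda)^j\le(2\lambda)^kH,\qquad|v|\le2\sigma.$$
Suppose that
$$k\le c\gamma\sigma/\eta,\tag{3.5}$$
with $c$ small enough for Lemma 2.1 to apply. We obtain a number $D=D(q,\gamma)\ge1$, independent of $\lambda$, such that
$$\max_{B(y,\sigma)}|P|\le D^k\max_C|P|+2(2\lambda D)^kH.$$
Choose $\lambda=1/(4eD)$. The right side is then at most $H_0:=D^k\max_C|P|+e^{-k}H$.

Restrict $P$ to a great circle through $y$ and $x_0$, parametrized by arc length from $y$. This function is bounded by $H$ on the strip $|\operatorname{Im}z|\le h$ and by $H_0$ on $[-\lambda h,\lambda h]$. The point $x_0$ corresponds to a real $z$ with $|z|\le4Kh$. The two constants theorem, after scaling by $h$, gives
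$$\|P\|_\infty\le H_0^\vartheta H^{1-\vartheta},$$
where $\vartheta\in(0,1)$ depends only on $\lambda$ and $K$. The right side is a weighted geometric mean of $e^{(1-\vartheta)k}H_0$ and $e^{-\vartheta k}H$. Therefore
$$\|P\|_\infty\le(eD)^k\max_C|P|+2e^{-\vartheta k}\|P\|_{(h)}.\tag{3.6}$$

Now take $k=\lceil4MR/\vartheta\rceil\le5MR/\vartheta$. Since $M\le\alpha/\eta$, condition (3.5) holds if $\alpha$ is small. Choose $\Lambda=2^L\ge5K\log(eD)/\vartheta$, so that $(eD)^k\le e^{\Lambda MR/K}$.

Let $S$ be the supremum in (3.4), and let $P_j$ be a best uniform approximation to $u$ from $\Pi_{2^jM}$. By (2.2),
$$\|P_0\|_{(h)}\le2e^{Mh}\|u\|_\infty,\qquad\|P_j-P_{j-1}\|_{(h)}\le2e^{2^jMh}E_{2^{j-1}M,\infty}(u)\le2S\quad(1\le j\le L).$$
Also $(eD)^k\|u-P_L\|_\infty\le S$. Applying (3.6) to $P_L$, we get
$$\|u\|_\infty\le e^{\Lambda MR/K}\max_C|u|+(4L+2)S+4e^{Mh-\vartheta k}\|u\|_\infty.$$
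The last coefficient is at most $4e^{-3}<1/2$, and (3.4) follows. □

**Corollary 3.1** *After a change of $\alpha$ and $\Lambda$, the hypotheses of Theorem 3.1 imply that there are bounded Borel functions $w_\xi$, $\xi\in C$, for which $\mathcal Iu=\sum_{\xi\in C}u(\xi)w_\xi$ satisfies*
$$|u(x)-\mathcal Iu(x)|\le c\sup_{M\le t\le\Lambda M}e^{tR/K}\inf_{P\in\Pi_t}\|\kappa_M(x\cdot\circ)(u-P)\|_\infty\tag{3.7}$$
*for all $u\in C(S^q)$ and $x\in S^q$.*

**Proof.** Use (3.4) with $2M$ and $2K$ in place of $M$ and $K$. It bounds the functional $u\mapsto u(x)$ by a sum of two seminorms. By the Hahn–Banach theorem, this functional is the sum of two functionals, each bounded by one of the seminorms. Thus there are numbers $v_\xi(x)$, bounded uniformly in $x$, such that for all $u$
$$\Big|u(x)-\sum_\xi v_\xi(x)u(\xi)\Big|\le c\sup_{2M\le t'\le2\Lambda M}e^{t'R/(2K)}E_{t',\infty}(u).$$
The admissible pairs $(x,v)$ form a compact set, so the lexicographically least choice of $v$ is a Borel function of $x$.

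Apply this inequality to $\kappa_M(x\cdot\circ)u$, and put $w_\xi(x)=v_\xi(x)\kappa_M(x\cdot\xi)$. With $t=t'-M\ge t'/2$, we have $\kappa_M(x\cdot\circ)P\in\Pi_{t'}$ for every $P\in\Pi_t$. This gives (3.7). □

## 4 Approximation by ZF networks

Let $\mathcal S_C$ be the span of the functions $\varphi(\circ\cdot\xi)$, $\xi\in C$. In the setting of Corollary 3.1, we associate with a polynomial $P$ the network
$$GP=\sum_{\xi\in C}\langle\Phi^{-1}P,w_\xi\rangle\,\varphi(\circ\cdot\xi).$$
It depends linearly on $P$. For $g\in L^1$ and $u=\Phi g$, we have
$$\langle P-GP,g\rangle=\langle\Phi^{-1}P,\,u-\mathcal Iu\rangle.\tag{4.1}$$
Our first theorem needs no further assumption on $\varphi$.

**Theorem 4.1** *Fix $0<\gamma\le1$ and $K\ge1$, and let $\alpha,\Lambda$ be as in Corollary 3.1. Let $C$ be $(\eta,R,\gamma)$-thick, $1\le M\le\alpha/\eta$, $n\ge1$ and $1\le p\le\infty$. Put $\beta=\max\{0,1/p-1/2\}$ and*
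$$E_p^*(\,\cdot\,)=\sup_{M\le t\le\Lambda M}e^{tR/K}E_{t,p}(\,\cdot\,),\qquad\tau=\frac{n^{q\beta}E^*_p(\varphi)}{\min_{\ell\le2n}|b_\ell|}.$$
*Then $\|P-GP\|_p\le c\tau\|P\|_p$ for $P\in\Pi_{2n}$. Moreover:*

*(a) If $f\in L^p$, then*
$$\|f-GV_nf\|_p\le c\{E_{n,p}(f)+\tau\|f\|_p\}.\tag{4.2}$$

*(b) If $p=\infty$ and $f\in C(S^q)$, then the network $GV_n\mathcal If$, which uses only the values of $f$ on $C$, satisfies*
$$\|f-GV_n\mathcal If\|_\infty\le c\{E_{n,\infty}(f)+\tau\|f\|_\infty+(1+\tau)E^*_\infty(f)\}.\tag{4.3}$$

**Proof.** Let $\|g\|_{p'}\le1$ and $u=\Phi g$. Hölder's inequality gives $E_{t,\infty}(u)\le E_{t,p}(\varphi)$. Hence $\|u-\mathcal Iu\|_\infty\le cE_p^*(\varphi)$ by (3.7). By Parseval's identity and (2.1),
$$\|\Phi^{-1}P\|_1\le\|\Phi^{-1}P\|_2\le cn^{q\beta}\|P\|_p\big/\min_{\ell\le2n}|b_\ell|.$$
The first assertion now follows from (4.1). Taking $P=V_nf$ proves (a), and shows that $GV_n$ has norm at most $c(1+\tau)$. Part (b) follows from this and the estimate $\|f-\mathcal If\|_\infty\le cE^*_\infty(f)$. □

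Take $\gamma=K=1$, $R=\eta=\delta_C$ and $M\ge n$. Then $E^*_p\le cE_{M,p}$, and we recover the estimates of [15, Theorems 4.1 and 4.2], up to the constants and the choice of delayed means. (The factor printed there as $N^\beta$ comes from (2.1) and should read $N^{q\beta}$.)

For the rest of this section we fix $\varphi$, $1\le p\le\infty$ and $r>0$, and we study
$$\mathcal E(C)=\sup_{f\in\mathcal B}\ \min_{S\in\mathcal S_C}\|f-S\|_p.\tag{4.4}$$
We also fix a nondecreasing function $s$ on $(0,\infty)$ such that
$$s(t)\ge s_0>\max\{r,q/p'\},\qquad\rho(t):=\min\{1,s(t)/t\}\ \text{ is nonincreasing}.\tag{4.5}$$
Put $\omega(t)=\int_1^ts(v)\,dv/v$. We say that *$\varphi$ has order $s$* if, for some $A\ge1$ and all dyadic $t$,
$$\|\Phi U_t\|_{L^p\to L^p}\le Ae^{-\omega(t/A)},\qquad\|\Phi^{-1}U_t\|_{L^p\to L^p}\le Ae^{\omega(At)}.\tag{4.6}$$
These operators have symmetric kernels, so (4.6) then holds for $p'$ as well. For $p=2$ the condition concerns only the size of $|b_\ell|$. Section 5 shows how to verify it for other $p$. We note that
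$$\omega(xt)-\omega(t)\ge s_0\log x,\qquad x\ge1.\tag{4.7}$$

**Theorem 4.2** *Let $\varphi$ have order $s$, and fix $\gamma$ and $K_0$. Suppose that $n\ge1$ and that $C$ is $(1/n,R,\gamma)$-thick with $R\le\min\{\pi,K_0s(n)/n\}$. Then there is a linear operator $\mathcal G:L^p\to\mathcal S_C$ such that*
$$\|f-\mathcal Gf\|_p\le cn^{-r},\qquad f\in\mathcal B.$$

**Proof.** We may assume $K_0\ge\pi$, so that $R\le K_0\rho(n)$. We use Corollary 3.1 with $K=4AK_0$. Let $M$ and $N$ be the largest dyadic numbers with
$$M\le n\min\{\alpha,1/\Lambda\},\qquad N\le M/(2A^2).$$
If there are no such numbers, then $n\le c$ and we take $\mathcal G=0$. Otherwise $N\sim n$, and we take $\mathcal G=GV_N$.

Let $\|g\|_{p'}\le1$ and $u=\Phi g$. Given $t\in[M,\Lambda M]$, let $t_*$ be the dyadic number in $(t/2,t]$, and choose $P=V_{t_*/2}u$ in (3.7). Then $u-P=\sum_{j\ge t_*}U_ju$, with uniform convergence. On $(0,n]$ we have $\omega'\ge\rho(n)$. Since $t\le n$ and $s$ is nondecreasing, every $j\ge t_*$ satisfies
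$$\frac{tR}{K}\le\frac{t\rho(n)}{4A}\le\omega\Big(\frac t{2A}\Big)-\omega\Big(\frac t{4A}\Big)\le\omega\Big(\frac jA\Big)-\omega\Big(\frac j{2A}\Big).$$
The product $\kappa_M(x\cdot\circ)U_ju$ lies in $\Pi_{3j}$ for $j\ge M$. Thus (3.7) and (2.1) give
$$|u(x)-\mathcal Iu(x)|\le c\sum_{j\ge M}e^{\omega(j/A)-\omega(j/(2A))}\,j^{q/p'}\,\|\kappa_M(x\cdot\circ)U_ju\|_{p'}.$$
We take the $L^{p'}$ norm in $x$. Using Fubini's theorem, (3.1), (4.6) and (4.7), and recalling that $s_0>q/p'$, we obtain
$$\|u-\mathcal Iu\|_{p'}\le c\sum_{j\ge M}(j/M)^{q/p'}e^{-\omega(j/(2A))}\le ce^{-\omega(M/(2A))}\le ce^{-\omega(AN)}.\tag{4.8}$$

Next let $f\in\mathcal B$. Since $U_t$ annihilates $\Pi_{t/2}$ for $t\ge2$ and $s_0>r$, it follows from (3.2), (4.6) and (4.7) that
$$\|\Phi^{-1}V_Nf\|_p\le c\sum_{t\le N}e^{\omega(At)}t^{-r}\le ce^{\omega(AN)}N^{-r}.$$
By (4.1) and (4.8), $\|V_Nf-GV_Nf\|_p\le cN^{-r}$. Finally, $\|f-V_Nf\|_p\le cN^{-r}$. □

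We turn to lower bounds. The next theorem shows that a single sparsely populated cap limits the approximation, however large the coefficients of the network may be. One of its cases uses the growth restriction
$$s(xt)\le cx^as(t)\qquad(x\ge1,\ t>0),\quad\text{for some fixed }a\in(0,1).\tag{4.9}$$

**Theorem 4.3** *Let $\varphi$ have order $s$, and let $\nu$ be dyadic. Assume either that*

*(i) $C$ is $\varepsilon/\nu$-separated, where $0<\varepsilon\le1$, or that*

*(ii) $C$ is an arbitrary finite set and (4.9) holds.*

*There are constants $c_0,c,K$, of which only $K$ depends on $\varepsilon$, with the following property. If $Ks(\nu)/\nu\le R\le\pi$ and some cap of radius $R$ contains at most $c_0(\nu R)^q$ points of $C$, then $\mathcal E(C)\ge c\nu^{-r}$.*

The proof rests on a duality lemma.

**Lemma 4.1** *Let $t\ge1$ and $0\ne g\in L^{p'}$. If $\Phi g$ vanishes on $C$ and $\|g-V_tg\|_{p'}\le\frac12\|g\|_{p'}$, then $\mathcal E(C)\ge ct^{-r}$. In particular, every nonempty finite $C$ satisfies*
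$$\mathcal E(C)\ge c|C|^{-r/q}.\tag{4.10}$$

**Proof.** Choose $f_0$ with $\|f_0\|_p=1$ and $\langle f_0,V_tg\rangle\ge\|g\|_{p'}/3$, and put $f=V_tf_0$. Since $g$ annihilates $\mathcal S_C$, the distance from $f$ to $\mathcal S_C$ is at least $1/3$. By (3.2), $ct^{-r}f\in\mathcal B$. This proves the first assertion.

For (4.10), take $t\sim|C|^{1/q}$ with $\dim\Pi_t>|C|$. There is a nonzero $g\in\Pi_t$ for which $\Phi g$ vanishes on $C$, and $V_tg=g$. □

**Proof of Theorem 4.3.** Let $B(x_0,R)$ be the given cap. We take $K$ large, so that $\nu$ and $\nu R$ are large and $s(\nu)<\nu$. The constants in this proof do not depend on $K$ or $\varepsilon$.

*Step 1: a polynomial concentrated in the cap.* By (3.1), there is $c_1\ge\pi$ such that $|\kappa_{c_1/R}(\cos\theta)|\le e^{-1}$ for $\theta\ge R/4$. Put $k=\lfloor\nu R/(4c_1)\rfloor$. Then
$$k\sim\nu R,\qquad k\ge cKs(\nu).\tag{4.11}$$
Let $\Psi_0$ be the kernel of $U_\nu$ divided by its value at $1$, which is of order $\nu^q$. Put $\Psi=\Psi_0\,\kappa_{c_1/R}^k$. The second factor has degree at most $\nu/4$. Hence $\Psi(y\cdot\circ)$ belongs to $\Pi_{4\nu}$ and is orthogonal to $\Pi_{\nu/4}$. Further, $\Psi(1)=1$ and
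$$|\Psi(\cos\theta)|\le c(1+\nu\theta)^{-q-1},$$
with an additional factor $e^{-k}$ on the right when $\theta\ge R/4$.

Let $Y$ be a maximal $c_2/\nu$-separated subset of $B(x_0,R/4)$. By (2.4), we may choose $c_2$ so that $\sum_{y\ne y'}|\Psi(y\cdot y')|\le1/2$ for every $y'\in Y$. We have $|Y|\sim(\nu R)^q$, and we choose $c_0$ so that $|Y|>c_0(\nu R)^q$. Then there is a polynomial
$$Q=\sum_{y\in Y}a_y\Psi(y\cdot\circ),\qquad\max_y|a_y|=1,$$
that vanishes on $C\cap B(x_0,R)$. Evaluating at a point $y$ with $|a_y|=1$ shows that $\|Q\|_\infty\ge1/2$. From (2.1) and $|Y|\le ck^q$ we get
$$\|Q\|_{p'}\ge c\nu^{-q/p'},\qquad|Q(x)|\le ce^{-k/2}(1+\nu d(x,x_0))^{-q-1}\quad\text{if }d(x,x_0)\ge R/2.\tag{4.12}$$

*Step 2: a nearby function $u$ that vanishes on all of $C$.* In case (i), take $T=c_3\nu/\varepsilon$ with $c_3\ge4$ large. By (2.4), the matrix $(\kappa_T(\xi\cdot\xi'))_{\xi,\xi'\in C}$ differs from the identity by at most $1/2$ as an operator on $\ell^1$. So there is a function $u=Q-\sum_\xi c_\xi\kappa_T(\xi\cdot\circ)$ that vanishes on $C$, with
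$$\sum_\xi|c_\xi|\le2\sum_\xi|Q(\xi)|\le c\varepsilon^{-q}e^{-k/2}.$$
By (3.1) and (4.12),
$$u\in\Pi_T,\qquad E_{t,p'}(u)\le\|u-Q\|_{p'}\le c\varepsilon^{-q}e^{-k/2}\|Q\|_{p'}\quad(t\ge L\nu),\tag{4.13}$$
where in this case $L=4$.

In case (ii), put $h_i=(1-a)(4\nu)^{-1}(1+i/k)^{-1/a}$ for $i\ge1$. Then $\sum_ih_i\le k/(4\nu)\le R/4$. Let $\chi$ be the convolution of the indicator of $[-3R/4,3R/4]$ with the uniform probability measures on all the intervals $[-h_i,h_i]$. It is continuous and even, takes values in $[0,1]$, equals $1$ on $[-R/2,R/2]$, and vanishes outside $(-R,R)$.

For $|j|\ge c_4\nu$, with $c_4$ large, at least $ck(|j|/\nu)^a$ indices $i$ satisfy $|j|h_i\ge e$. The Fourier coefficients of $\chi$ on $[-\pi,\pi]$ therefore obey
$$|\hat\chi(j)|\le|j|^{-1}\prod_i\min\{1,(|j|h_i)^{-1}\}\le|j|^{-1}\exp\big(-ck(|j|/\nu)^a\big),\qquad|j|\ge c_4\nu.$$
The function $u(x)=Q(x)\chi(d(x,x_0))$ vanishes on $C$. Since $\cos(j\,d(\circ,x_0))\in\Pi_j$, truncating the cosine series of $\chi$ at degree $t-4\nu$ gives an approximation to $u$ from $\Pi_t$. With (4.12), this shows that for a suitable dyadic constant $L$,
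$$\|u-Q\|_{p'}\le ce^{-k/2}\|Q\|_{p'},\qquad E_{t,p'}(u)\le c\exp\big(-c_5k(t/\nu)^a\big)\|Q\|_{p'}\quad(t\ge L\nu).\tag{4.14}$$

*Step 3: the function $g=\sum_t\Phi^{-1}U_tu$.* Put $\omega_0=\omega(\nu/(4A))$. Since $s(\nu)<\nu$, (4.5) gives $s(v)/v\le s(\nu)/\nu$ for $v\ge\nu$. Consequently, for $t\ge\nu$,
$$\omega(At)-\omega_0\le cs(\nu)\,t/\nu.$$
In case (ii) the right side may be replaced by $cs(\nu)(t/\nu)^a$. By (4.6),
$$\sum_{t>L\nu}\|\Phi^{-1}U_tu\|_{p'}\le A\sum_{t>L\nu}e^{\omega(At)}E_{t/2,p'}(u)\le\zeta\,e^{\omega_0}\|Q\|_{p'}.\tag{4.15}$$
By (4.13) and (4.14), we may take here, in the two cases respectively,
$$\zeta=c\varepsilon^{-q-1}\exp\big(cs(\nu)/\varepsilon-k/2\big),\qquad\zeta=c\sum_{i\ge1}\exp\big(-(c_6k-cs(\nu))2^{ia}\big).$$
By (4.11), $\zeta\to0$ as $K\to\infty$, uniformly in $\nu$ and $R$. In particular the series for $g$ converges in $L^{p'}$. The continuous functions $\Phi g$ and $u$ have the same harmonic components, so they are equal.

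The operator $W=V_{4\nu}-V_{\nu/8}=\sum_{\nu/4\le t\le4\nu}U_t$ is uniformly bounded and reproduces $Q$. For large $K$, (4.13) or (4.14) therefore gives
$$\tfrac12\|Q\|_{p'}\le\|Wu\|_{p'}=\|\Phi Wg\|_{p'}\le5Ae^{-\omega_0}\|g\|_{p'}.$$
Together with (4.15), this yields $\|g-V_{L\nu}g\|_{p'}\le10A\zeta\|g\|_{p'}$. For large $K$, Lemma 4.1 applies with $t=L\nu$. □

We can now characterize the good sets of centers. A $1/n$-separated set has $O(n^q)$ points, so by (4.10) the order $n^{-r}$ is the best that it can give.

**Theorem 4.4** *Let $\varphi$ have order $s$, and let $C_1,C_2,\dots$ be nonempty finite sets. Consider the following condition.*

*(T) There are $K,\gamma>0$ such that, for all large $n$, the set $C_n$ is $(1/n,R_n,\gamma)$-thick with $R_n=\min\{\pi,Ks(n)/n\}$.*

*(a) If each $C_n$ is $1/n$-separated, then $\mathcal E(C_n)=O(n^{-r})$ if and only if (T) holds.*

*(b) In general, (T) holds if and only if $\sup_{C'}\mathcal E(C')=O(n^{-r})$, where $C'$ ranges over the finite sets within Hausdorff distance $1/n$ of $C_n$.*

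**Proof.** (a) Sufficiency is Theorem 4.2. Conversely, suppose that $\mathcal E(C_n)\le\Gamma n^{-r}$. Let $c$ be the constant of Theorem 4.3(i). Choose $\varepsilon\le1/2$ with $c(2\varepsilon)^{-r}>\Gamma$, and let $K_\varepsilon\ge1/s_0$ be a corresponding value of $K$ in that theorem.

For large $n$, let $\nu$ be the dyadic number in $[\varepsilon n,2\varepsilon n)$, and put
$$R=K_\varepsilon s(n)/(\varepsilon n)\ge K_\varepsilon s(\nu)/\nu.$$
The set $C_n$ is $\varepsilon/\nu$-separated, and $\mathcal E(C_n)<c\nu^{-r}$.

If $R\le\pi$, Theorem 4.3 shows that every cap of radius $R$ contains more than $c_0(\varepsilon nR)^q$ centers. The caps of radius $1/(3n)$ about these centers are disjoint, and they fill a fixed fraction of the concentric cap of radius $\min\{\pi,2R\}$.

If $R>\pi$, then (4.10) gives $|C_n|\ge c\Gamma^{-q/r}n^q$, and the same small caps fill a fixed fraction of $S^q$. Thus (T) holds with $K=2K_\varepsilon/\varepsilon$.

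(b) If (T) holds, every such $C'$ is $(2/n,R_n,\gamma)$-thick. Moreover $R_n\le\max\{K,\pi\}\rho(n/2)$, so Theorem 4.2 applies with $n/2$ in place of $n$. For the converse, apply (a) to maximal $1/n$-separated subsets of the $C_n$. □

For $1/n$-separated sets, (T) amounts, after a change of constants, to requiring at least $\gamma(nR_n)^q$ centers in every cap of radius $R_n$. If $q\ge2$ and $s$ is unbounded, this count is not sufficient without separation. Indeed, a subset $C$ of the zero set of $u=\cos(\ell\,d(\circ,x_0))$ can have arbitrarily many points in every cap of radius $\pi/\ell$. Yet Lemma 4.1, with $g=\Phi^{-1}u$, gives $\mathcal E(C)\ge c\ell^{-r}$. One may take $\ell=\lceil n/s(n)\rceil$.

Finally, we consider random centers. Put $\delta_m=(\log m/m)^{1/q}$. The function $\rho$ is continuous, since it is nonincreasing and $t\rho(t)$ is nondecreasing. For large $m$, let $n_m$ be the largest $n\le m^{1/q}$ with $\rho(n)\ge\delta_m$. Either $n_m=m^{1/q}$ or $s(n_m)=n_m\delta_m$. In both cases,
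$$n_m^{-1}=m^{-1/q}\max\Big\{1,\frac{(\log m)^{1/q}}{s(n_m)}\Big\},\qquad\log n_m\sim\log m.\tag{4.16}$$

**Theorem 4.5** *Let $\varphi$ have order $s$. Let $C$ consist of $m$ independent points drawn from a fixed density that is bounded below by a positive constant. For all large $m$, the following hold with probability at least $1-m^{-2}$.*

*(a) We have $\mathcal E(C)\le cn_m^{-r}$, and a linear operator attains this bound. In particular, $\mathcal E(C)\sim m^{-r/q}$ if*
$$\liminf_{t\to\infty}\ s(t)(\log t)^{-1/q}>0.\tag{4.17}$$

*(b) If (4.9) holds, then $\mathcal E(C)\sim n_m^{-r}$.*

*Consequently, under (4.9), condition (4.17) is necessary and sufficient for random centers to give the order $m^{-r/q}$.*

**Proof.** (a) Let $\eta=c_1m^{-1/q}$ and $R=c_2\delta_m$. Consider the Voronoi cells of a maximal $\eta/2$-separated subset $X$ of $S^q$. They have diameter at most $\eta$ and measure of order $\eta^q$. Choose $c_1\ge1$ so that each cell has probability at least $4/m$. Then $|X|\le m$.

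For $z\in X$, let $J_z$ be the number of cells contained in $B(z,R/2)$. If $c_2$ is large, then $J_z\ge c(R/\eta)^q\ge4\log m$. The probability that at least half of these cells are empty is at most
$$2^{J_z}(1-2J_z/m)^m\le e^{-J_z}\le m^{-4}.$$
Occupied cells lie in $C^\eta$, and every cap of radius $R$ contains one of the caps $B(z,R/2)$. So, with probability at least $1-m^{-3}$, the set $C$ is $(\eta,R,\gamma)$-thick for a fixed $\gamma>0$.

For $n=n_m/c_1$ we have $1/n\ge\eta$ and $R\le c_2\rho(n)$. Theorem 4.2 gives the upper bound. The second assertion follows from (4.16) and (4.10).

(b) If $n_m=m^{1/q}$, we use (4.10). Suppose then that $s(n_m)=n_m\delta_m$. For a small constant $c_3$, there are at least $8m/\log m$ disjoint caps of radius $c_3\delta_m$. At least half of them have probability at most $(\log m)/(4m)$.

Replace the sample size by an independent Poisson variable of mean $2m$, which is at least $m$ except with probability $e^{-cm}$. In that sample the caps just selected are empty independently, each with probability at least $m^{-1/2}$. Hence $C$ misses one of them, except with probability at most $e^{-cm}+\exp(-4\sqrt m/\log m)$.

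Let $\nu$ be the dyadic number in $[xn_m,2xn_m)$, where $x\ge1$. By (4.9), $s(\nu)/\nu\le cx^{a-1}\delta_m$. If $x$ is a sufficiently large constant, Theorem 4.3(ii) applies to the empty cap and gives $\mathcal E(C)\ge cn_m^{-r}$.

Finally, if (4.17) fails, then $s(n_m)\le s(m^{1/q})=o((\log m)^{1/q})$ along a subsequence. By (4.16), $m^{r/q}n_m^{-r}$ is then unbounded. □

## 5 Examples

We begin with a simple test for (4.6). Suppose that
$$A^{-1}e^{-\omega(A\ell)}\le|b_\ell|\le Ae^{-\omega(\ell/A)},\qquad\ell\ge1.\tag{5.1}$$
For $p=2$, this implies (4.6) with a larger $A$.

If $s(t)\ge c\log t$, it does so for every $p$, whatever the signs of the $b_\ell$. Indeed, for $t\ge2$ the kernel of $\Phi^{\pm1}U_t$ is bounded by $ct^q\max_{t/2\le\ell\le2t}|b_\ell|^{\pm1}$. The factor $t^q$ is absorbed by increasing $A$, because $\omega(xt)-\omega(t)\ge s(t)\log x\ge q\log t$ for a large constant $x$.

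Below we specify $s(t)$ only for large $t$. When it is unbounded, we continue it to small $t$ by a sufficiently large constant $s_0$. Then (4.5) holds for any given $r>0$.

**Example 5.1.** Let $b_0=1$, and for $\ell\ge1$ let either
$$b_\ell=\ell^{-\sigma}\quad(\sigma>\max\{q,r\})\qquad\text{or}\qquad b_\ell=\exp(-(\log\ell)^\lambda)\quad(\lambda>1).$$
Take $s(t)=\sigma$ or $s(t)=\lambda(\log t)^{\lambda-1}$, respectively. For large $\ell$, $b_\ell$ is a constant multiple of $e^{-\omega(\ell)}$. For large $t$ and $j\ge1$, we have $|t^j\omega^{(j)}(t)|\le c_js(t)$.

Apply (2.3) to $F(x)=(\psi(x)-\psi(2x))e^{\mp\omega(tx)}$. The two norms in (4.6) are then at most $cs(t)^Je^{-\omega(t/2)}$ and $cs(t)^Je^{\omega(2t)}$. Since $s(t)^J\le c\,2^{s(t/4)}$, condition (4.6) holds for every $p$. Condition (4.9) holds as well.

In the first case, (T) says that $\delta_{C_n}=O(1/n)$, and random centers give exactly the order $(\log m/m)^{r/q}$.

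In the second case, the largest admissible gaps have radius of order $(\log n)^{\lambda-1}/n$. Random centers give
$$\mathcal E(C)\sim m^{-r/q}(\log m)^{r\max\{0,\,1+1/q-\lambda\}}$$
with high probability. They are optimal exactly when $\lambda\ge1+1/q$. □

**Example 5.2.** The fractional heat kernel has
$$b_\ell=\exp\big(-[\ell(\ell+q-1)]^{a/2}\big),\qquad0<a<1.$$
Here (5.1) and (4.9) hold with $s(t)=t^a$.

For all $p$ and $r$, a sequence of $1/n$-separated sets gives the order $n^{-r}$ if and only if, for some $K$ and $\gamma$ and all large $n$, every cap of radius $Kn^{a-1}$ contains at least $\gamma n^{aq}$ centers. Such sets may have mesh norm of order $n^{a-1}$, in which case the bound $\delta_C^r$ gives only $n^{-(1-a)r}$. By Theorem 4.3(ii), if the gaps are of larger order than $n^{a-1}$, then no number of centers placed outside them restores the order $n^{-r}$. □

**Example 5.3.** The two activations considered in [15] are
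$$(1-2zx+z^2)^{-(q-1)/2}\quad(0<z<1,\ q\ge2),\qquad e^{zx}\quad(z\in\mathbb R,\ z\ne0).$$
The formulas in [15, §5] show that, for large $\ell$, $\log(1/|b_\ell|)$ is of order $\ell$ and $\ell\log\ell$, respectively. Thus (5.1) holds with $s(t)=t$ and $s(t)=t\log t$.

For $1/n$-separated sets, (T) reduces to $|C_n|\ge cn^q$. The centers may all lie in one fixed cap. Random centers as in Theorem 4.5 give the order $m^{-r/q}$ for all $p$ and $r$.

The analytic activations in [10] have exponentially decaying coefficients, some of which may vanish. Put $\Phi^{-1}=0$ on the corresponding spaces $H_\ell$. The proofs of the upper bounds in Theorems 4.2 and 4.5 then apply without change to targets with no components in these spaces. Applying them to $(1-\Delta)^{\sigma/2}f$ and the kernel of $(1-\Delta)^{\sigma/2}\Phi$ gives the error $O(m^{-(r-\sigma)/q})$ in the Sobolev norm of order $\sigma$, for $0\le\sigma<r$. This removes the logarithm from [10, Corollary 2], at confidence level $1-m^{-2}$. □
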